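\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\title{An Optimal Uniform Dvoretzky--Kiefer--Wolfowitz Inequality\\ for Randomized Hadamard Transforms}
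\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $m$ independent Randomized Hadamard Transforms (RHTs) on $\R^d$ with Gaussian diagonals. Cherapanamjeri and Nelson showed that, with probability $1-\delta$, the average of a fixed $1$-Lipschitz function over the output entries is within $\eps$ of its expectation for every input in the unit ball, once $m\gtrsim\eps^{-2}\log^5(d/\eps)\log(1/\delta)$. We prove that the entire empirical distribution of the entries converges, at the optimal rate. With $m=O(\eps^{-2}\log(d/\delta))$ transforms, the conclusion holds simultaneously for all inputs, all $1$-Lipschitz functions, and all functions of total variation at most $1$, including discontinuous ones. A single threshold function already requires this many transforms. The result follows from a variance-sensitive bound on the fraction of rows that lie in an arbitrary polyhedron. For bounded functions, we also reduce the dependence of $m$ on the Lipschitz constant from quadratic to polylogarithmic. As applications, we obtain one-bit RHT features that approximate the angular kernel on all of $\R^d$, and a median estimator for adaptive distance queries.
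\end{abstract}

\section{Introduction}
\label{sec:intro}

Many algorithms multiply their input by a Gaussian matrix and then apply a scalar function to each coordinate. Random Fourier features apply a cosine, similarity hashing applies a sign, and quantizers and median estimators compare with thresholds. The matrix product usually dominates the cost, and it is commonly replaced by Randomized Hadamard Transforms (RHTs), each of which takes $O(d\log d)$ time \cite{AC09,LSS13,YSC16}. When inputs may depend on earlier outputs, the replacement has to be accurate on all inputs at once.

Let $d$ be a power of two and let $H\in\{\pm1\}^{d\times d}$ be the Walsh--Hadamard matrix. Let $D^1,\dots,D^m$ be independent diagonal matrices with i.i.d.\ standard normal diagonal entries. We study the map $\wt h:\R^d\to\R^{md}$ with entries
\begin{equation}
\wt h_{j,k}(z)\coloneqq(HD^jz)_k=\inp{a_{j,k}}{z},\qquad\text{where }(a_{j,k})_i\coloneqq H_{k,i}D^j_{i,i}. \tag{RHT}\label{eq:rht}
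\end{equation}
Each row $a_{j,k}$ is a standard Gaussian vector, but the $d$ rows of a block agree up to the signs of their coordinates. Cherapanamjeri and Nelson \cite[Theorem 1.1]{CN22} proved that this dependence does little harm to Lipschitz averages. For a fixed $1$-Lipschitz $f$, with probability $1-\delta$, the average of $f$ over the entries of $\wt h(z)$ is within $\eps$ of its expectation for all $\norm z\le1$, provided that
\[
m\ge C\eps^{-2}\log^5(d/\eps)\log(1/\delta).
\]

Signs and thresholds are not covered by this theorem. For independent rows they are handled by uniform versions of the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{DKW56}: order $d/\eps^2$ Gaussian rows bring the empirical distribution function within $\eps$ of the normal one in every direction. Bartl and Mendelson \cite{BM23} prove variance-sensitive refinements. For Hadamard constructions, several recent papers go beyond Lipschitz concentration when the inputs are \emph{fixed}. Ben-Basat et al.\ \cite{BKM26} bound the Kolmogorov distance between a Gaussian and one output coordinate of two composed transforms. Korakitis and Nakos \cite{KN26} analyze sign quantization for a fixed pair of vectors, using dithering or a random permutation. Mahabadi, Silwal and Wagner \cite{MSW26} use the Brascamp--Lieb inequality to remove the diameter from the analysis of Fastfood, again for a fixed pair. We know of no earlier uniform DKW inequality for \eqref{eq:rht}, other than the one with $m=\wt O(\eps^{-4})$ that follows from \cite{CN22} by smoothing.

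Our main result is such an inequality with the optimal number of blocks. Let $\mc F$ be the class of all $f:\R\to\R$ that either have total variation at most $1$, or are locally Lipschitz with $\abs{f'(x)}\le1+\abs x$ almost everywhere. It contains every indicator of a half-line and every $1$-Lipschitz function.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $\eps,\delta\in(0,1/2)$ and $m\ge C\eps^{-2}\log(d/\delta)$. With probability at least $1-\delta$,
\[
\forall f\in\mc F,\ \forall z\in\R^d\text{ with }\norm z\le1:\quad
\abs*{\frac1{md}\sum_{j=1}^m\sum_{k=1}^df(\wt h_{j,k}(z))-\E_{Z\sim\mc N(0,\norm z^2)}[f(Z)]}\le\eps .
\]
\end{theorem}

Compared with \cite{CN22}, the function may be discontinuous, it may be chosen after the transform is drawn, and the factor $\log^5(d/\eps)\log(1/\delta)$ becomes $\log(d/\delta)$. Theorem~\ref{thm:lb} shows that the condition on $m$ is necessary up to the value of $C$, whenever $d\ge2$, $\eps<1/4$ and $d/\delta$ exceeds an absolute constant.

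We derive Theorem~\ref{thm:main} from a stronger statement, which controls the joint distribution of the outputs on several inputs and has smaller error on rare events. Write $\mu$ for the uniform distribution on the $md$ rows $a_{j,k}$ and $\gamma$ for the standard Gaussian measure, and put
\[
\Delta\coloneqq\frac{\log(d/\delta)}{m}.
\]

\begin{theorem}
\label{thm:poly}
Let $\delta\in(0,1/2)$ and suppose $\Delta\le1$. With probability at least $1-\delta$, the following holds for every $r\ge1$, all unit vectors $z_1,\dots,z_r$ and all $t_1,\dots,t_r\in\R$. Let
\[
P=\{x:\inp{z_q}{x}\le t_q\text{ for all }q\in[r]\},\qquad
\sigma^2=\gamma(P)(1-\gamma(P)),\qquad\Gamma=\sum_{q=1}^re^{-t_q^2/2},
\]
where any of the inequalities defining $P$ may be made strict. Then
\[
\abs{\mu(P)-\gamma(P)}\le Cr\sigma\sqrt\Delta\,\log^{3/2}\Big(e+\frac{\Gamma}{\sigma^2+\Delta}\Big)+Cr^2\Delta\log^4\frac e\Delta .
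\]
\end{theorem}

For example, take $r=1$, let $F_z(t)$ be the fraction of entries of $\wt h(z)$ that are at most $t$, and let $\sigma^2(t)=\Phi(t)(1-\Phi(t))$. Since $e^{-t^2/2}\le C(1+\abs t)\sigma^2(t)$, we get for all unit $z$ and all $t$
\begin{equation}
\abs{F_z(t)-\Phi(t)}\le C\sigma(t)\sqrt\Delta\,\log^{3/2}(e+\abs t)+C\Delta\log^4(e/\Delta). \tag{DKW}\label{eq:dkw}
\end{equation}
The term $\sigma(t)\sqrt\Delta$ is unavoidable by Theorem~\ref{thm:lb}, and the factor beside it is a power of $\log\log(1/\sigma(t))$ in the tails. We do not claim that the logarithmic factors or the powers of $r$ in Theorem~\ref{thm:poly} are optimal.

The method also applies to bounded functions that oscillate rapidly. For an $L$-Lipschitz function, rescaling a theorem about $1$-Lipschitz functions costs a factor $L^2$ in $m$. If the function is bounded, a polylogarithmic factor suffices.

\begin{theorem}
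\label{thm:rough}
Let $\eps,\delta\in(0,1/2)$ and $L\ge1$, and fix an $L$-Lipschitz $f:\R\to[-1,1]$. If
\[
m\ge C\eps^{-2}\log^2(L/\eps)\log\frac{dL}{\eps\delta},
\]
then with probability at least $1-\delta$ the inequality of Theorem~\ref{thm:main} holds for this $f$ and all $\norm z\le1$.
\end{theorem}

We next describe two applications in which the test function is discontinuous.

\subsection{Kernel Approximation}

Let $\vartheta(x,y)\in[0,\pi]$ be the angle between two nonzero vectors. The angular kernel $K_{\mathrm{ang}}(x,y)=1-2\vartheta(x,y)/\pi$ is the correlation between the signs of their Gaussian projections \cite{Cha02}. Approximating it uniformly is the hyperplane tessellation problem, studied for dense matrices by Plan and Vershynin \cite{PV14}. Among fast constructions, Oymak \cite{Oym16} analyzes circulant embeddings, with order $\eps^{-3}\log n$ bits for $n$ points under additional hypotheses. Dirksen, Mendelson and Stollenwerk \cite{DMS22} preserve Euclidean distances using a double circulant matrix and random thresholds. We show that the signs of \eqref{eq:rht} work on the whole space without any modification of the transform.

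\begin{theorem}
\label{thm:kernel}
Let $\delta\in(0,1/2)$, $\Delta\le1$ and $h(x)=(md)^{-1/2}\sign(\wt h(x))$, with $\sign(0)=1$. With probability at least $1-\delta$, all nonzero $x,y\in\R^d$ with $\vartheta=\vartheta(x,y)>0$ satisfy
\[
\abs{\inp{h(x)}{h(y)}-K_{\mathrm{ang}}(x,y)}\le C\sqrt{\vartheta\Delta}\,\log^{3/2}(e+1/\vartheta)+C\Delta\log^4(e/\Delta).
\]
In particular, the error is uniformly at most $\eps$ when $m\ge C\eps^{-2}\log(d/\delta)$, and any two vectors with the same features are at angle at most $C\Delta\log^4(e/\Delta)$.
\end{theorem}

\subsection{Distance Estimation}

In the distance estimation problem we store points $x_1,\dots,x_n\in\R^d$ and, given a query $y$, must report every $\norm{y-x_i}$ up to a factor $1\pm\eps$. The query may depend on the state of the data structure, but not on the fresh randomness used to answer it. The solution in \cite{CN22} locates a quantile up to a constant factor and then computes a truncated mean. Theorem~\ref{thm:main} locates the median up to a factor $1\pm\eps$, so the median itself can serve as the estimate.

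\begin{theorem}
\label{thm:dist}
Let $\eps,\delta\in(0,1/2)$. There is a data structure that is initialized correctly with probability at least $1-\delta$ and then answers each adaptive query correctly with probability at least $1-\delta$. It stores $O(\eps^{-2}d\log(d/\delta))$ numbers per point. An insertion takes time $O(\eps^{-2}d\log d\log(d/\delta))$, and a query takes this time plus $O(\eps^{-2}n\log(n/\delta))$.
\end{theorem}

\paragraph{Organization:} Section~\ref{sec:overview} explains the argument informally, and Section~\ref{sec:proof} proves Theorems~\ref{thm:main}--\ref{thm:rough}. The applications are in Sections~\ref{sec:kernel} and~\ref{sec:dist}. Appendix~\ref{sec:lb} gives the lower bound, and Appendix~\ref{sec:misc} collects standard tools.

\paragraph{Notation:} The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $\norm\cdot$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, and $\KL$ for relative entropy. The symbols $\gamma$ and $g$ denote the standard Gaussian measure and an independent standard Gaussian vector, in a dimension given by the context. For a measure $\nu$ we write $\nu(\psi)=\int\psi\,d\nu$. The norm in $L^2(\gamma)$ is $\norm\cdot_\gamma$, and $\sd(\psi)=\norm{\psi-\gamma(\psi)}_\gamma$. For $v\in[0,1]$, the noise operator is
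\[
T_v\psi(x)\coloneqq\E\,\psi\big(\sqrt{1-v}\,x+\sqrt v\,g\big).
\]
It preserves Gaussian means and is a contraction on $L^2(\gamma)$. Moreover, $T_vT_{v'}=T_{v''}$ when $1-v''=(1-v)(1-v')$.

\section{Proof Overview}
\label{sec:overview}

Two standard arguments suggest themselves. The first is VC theory, which needs independent rows. Applying it to one row from each block and averaging over the choice of row gives error $\sqrt{d/m}$. The transform then needs $d$ blocks and is no faster than a dense matrix.

The second is to replace a threshold by a ramp of width $\eta$. This changes the expectation by about $\eta$ and multiplies the error of a Lipschitz estimate by $1/\eta$. Even if Lipschitz averages are known to be accurate to $\sqrt\Delta$, the total is $\eta+\sqrt\Delta/\eta\ge\Delta^{1/4}$, which leads to $\eps^{-4}$ blocks. Removing logarithms from the Lipschitz theorem therefore does not give Theorem~\ref{thm:main}. We need to resolve the output distribution at scale $\eta$ at a cost much smaller than $1/\eta$.

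\subsection{Our Approach}

We show that the cost is polylogarithmic. Suppose an adversary inspects the diagonals and picks a unit vector $z$ whose coordinates lie in a finite alphabet $\mc A$. Let $X$ be a uniformly random entry of $\wt h(z)$. The central estimate is that, for $v=2^{-s}$,
\begin{equation}
\KL\big(\text{law of }\sqrt{1-v}\,X+\sqrt v\,g\ \big\|\ \mc N(0,1)\big)\le\frac{4s^2\log(d\abs{\mc A})}{m}. \label{eq:informal}
\end{equation}
This controls $T_vf$ for \emph{every} bounded $f$, with a leading error term proportional to $\sd(f)$. Up to a small remainder, a threshold function is a sum of functions $T_{2^{-s}}\psi_s$ with $\sd(\psi_s)=O(2^{-s/4})$. This decay absorbs any power of $s$, so the errors sum to $O(\sqrt\Delta)$.

To prove \eqref{eq:informal}, we split each diagonal variable into $s$ independent pieces with variances proportional to $1/2,1/4,\dots$, and reveal the pieces in decreasing order of their weight $c_l$ in $X$. Before each piece we announce its index and the corresponding coordinate of $z$. The first $l$ announcements carry at most $l\log(d\abs{\mc A})$ nats. This limits how far the first $l$ pieces can be from independent Gaussians, and lets us write each piece as a fresh Gaussian plus a bias.

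Next we absorb each bias into the Gaussian variables that come after it. If these have total variance $\Sigma_l$, the entropy cost is the squared bias times $c_l^2/\Sigma_l$. The columns of $H$ are orthogonal, so biases attached to different coordinates produce no cross terms when we average over the rows. Finally, $\sum_lc_l^2/\Sigma_l$ telescopes to $O(\log(1/v))$. For several inputs, $c_l$ is a vector and the ratio becomes a leverage score. A greedy rule then makes these scores decrease up to a factor of $2$.

Several ingredients have precedents. Exposing the diagonal variables in an order adapted to $z$, and balancing the size of coordinates against their description length, is the idea behind \cite{CN22}. Bounding a maximum by the information carried by the maximizer follows \cite{RZ16}; see \cite{AAV18} for its combination with chaining. The sequential coupling is the method of Marton \cite{Mar96} and Talagrand \cite{Tal96}. Spreading a displacement over future noise, and bounding entropy by the energy of the resulting drift, is a discrete form of arguments for diffusions \cite{ATW06,Leh13}. Our greedy rule is related to the leverage-reducing reweighting of \cite{CLM15}, and the determinant bound on a sum of leverage scores is standard \cite{CMP16}.

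\section{Proof of Uniform Distributional Concentration}
\label{sec:proof}

The only properties of $H$ used in this section are that its entries are $\pm1$ and that $H^\top H=dI$.

\subsection{The Entropy Bound}

We state \eqref{eq:informal} in dual form, for several inputs, and conditionally on an arbitrary event.

\begin{proposition}
\label{prop:entropy}
Let $r,s\ge1$ be integers, let $v=2^{-s}$, and let $\mc A\subset\R^r$ be finite. Let $U\in\R^{d\times r}$ be a measurable function of $D^1,\dots,D^m$ such that $U^\top U=I$ and every row of $U$ lies in $\mc A$. Let $\mc E$ be an event determined by $D^1,\dots,D^m$ with $\P(\mc E)\ge e^{-\tau}$. Then every bounded measurable $\varphi:\R^r\to\R$ satisfies
\[
\E\bigg[\frac1{md}\sum_{j,k}(T_v\varphi)(U^\top a_{j,k})\ \bigg|\ \mc E\bigg]\le\log\gamma(e^\varphi)+\frac{2s}m\big(\tau+2rs\log(d\abs{\mc A})\big).
\]
\end{proposition}

The first step of the proof is deterministic. Let $u_1,\dots,u_d\in\R^r$ be the rows of $U$ and let $N=ds$. A \emph{schedule} is a sequence $i_1,\dots,i_N$ in which each element of $[d]$ appears exactly $s$ times. Given a schedule, define
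\begin{equation}
w_i^l\coloneqq2^{-\abs{\{p\le l\,:\,i_p=i\}}},\qquad
\Sigma_l\coloneqq\sum_{i=1}^dw_i^lu_iu_i^\top,\qquad
c_l\coloneqq\sqrt{w^l_{i_l}}\,u_{i_l},\qquad
\lambda_l\coloneqq c_l^\top\Sigma_l^{-1}c_l. \tag{SCH}\label{eq:sch}
\end{equation}
Then $\Sigma_0=I$, $\Sigma_N=vI$ and $\Sigma_{l-1}=\Sigma_l+c_lc_l^\top$. Hence
\begin{equation}
\Sigma_l=I-\sum_{p\le l}c_pc_p^\top=vI+\sum_{p>l}c_pc_p^\top. \label{eq:sigma}
\end{equation}

\begin{claim}
\label{clm:schedule}
Every schedule satisfies $\sum_l\lambda_l\le rs$ and $\lambda_l\le1$ for all $l$. There is a schedule for which, in addition, $\lambda_{l'}\le2\lambda_l$ whenever $l\le l'$.
\end{claim}
\begin{proof}
Since $c_lc_l^\top$ is one of the summands of $\Sigma_l$ in \eqref{eq:sch}, we have $\lambda_l\le1$. Also $\det\Sigma_{l-1}=(1+\lambda_l)\det\Sigma_l$. As $\lambda\le\log_2(1+\lambda)$ on $[0,1]$,
\[
\sum_l\lambda_l\le\log_2\frac{\det\Sigma_0}{\det\Sigma_N}=rs.
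\]

We build the schedule backwards, starting from $w^N_i=2^{-s}$ for all $i$. Given $w^l$, let $i_l$ minimize
\[
\lambda_l(i)\coloneqq w_i^l\,u_i^\top\Sigma_l^{-1}u_i
\]
over the indices with $w_i^l<1$, breaking ties by index. Obtain $w^{l-1}$ by doubling coordinate $i_l$.

Fix $l\le l'$, and let $q$ be the smallest index in $[l,l']$ with $\lambda_q\ge\lambda_{l'}$. If $q=l$ we are done. Otherwise we claim that $i_l,\dots,i_q$ are distinct. If they are not, let $p$ be the largest index in $[l,q)$ with $i_p\in\{i_{p+1},\dots,i_q\}$. Then $i_{p+1},\dots,i_q$ are distinct, so $\Sigma_p\preceq2\Sigma_q$ and $w^p_{i_p}=2w^q_{i_p}$. The index $i_p$ was eligible at step $q$, and therefore
\[
\lambda_p\ge\lambda_q(i_p)\ge\lambda_q\ge\lambda_{l'},
\]
contradicting the choice of $q$. Thus $i_l,\dots,i_q$ are distinct and $\Sigma_l\preceq2\Sigma_q$. Since $i_l$ was eligible at step $q$, we conclude that $\lambda_l\ge\lambda_q(i_l)/2\ge\lambda_q/2\ge\lambda_{l'}/2$.
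\end{proof}

From now on we use this schedule, which is a function of the random matrix $U$. Since $\sum_{n=1}^s2^{-n}=1-v$, we may realize the diagonals as
\begin{equation}
\sqrt{1-v}\,\big(D^j_{i,i}\big)_{j\in[m]}=\sum_{n=1}^s2^{-n/2}\xi_{i,n}, \label{eq:split}
\end{equation}
where the $\xi_{i,n}$ are independent standard Gaussian vectors in $\R^m$. Let $\Q=\P(\,\cdot\mid\mc E)$. At step $l$ we reveal first a label and then a piece:
\[
\omega_l\coloneqq(i_l,u_{i_l})\in[d]\times\mc A,\qquad
x_l\coloneqq\xi_{i_l,n_l},\quad\text{where }n_l=\abs{\{p\le l:i_p=i_l\}}.
\]
Let $\mc H_l=(\omega_1,x_1,\dots,\omega_l,x_l)$. By the first expression in \eqref{eq:sigma}, the labels $\omega_1,\dots,\omega_l$ determine $c_l$, $\Sigma_l$ and $\lambda_l$. Let $\nu_l$ be the conditional law of $x_l$ under $\Q$, given $(\mc H_{l-1},\omega_l)$. Put $\Lambda=\tau+2rs\log(d\abs{\mc A})$.

\begin{claim}
\label{clm:budget}
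We have $\E_\Q\sum_{l=1}^N\lambda_l\KL(\nu_l\|\gamma)\le2\Lambda$.
\end{claim}
\begin{proof}
Fix a possible value $o$ of $(\omega_1,\dots,\omega_l)$. On the event that the labels equal $o$, the vectors $x_1,\dots,x_l$ are $l$ distinct members of the family $\{\xi_{i,n}\}$, with indices that depend only on $o$. Since $\Q\le e^\tau\P$, every Borel set $B\subset\R^{ml}$ satisfies
\[
\Q\big((\omega_1,\dots,\omega_l)=o,\ (x_1,\dots,x_l)\in B\big)\le e^\tau\gamma(B).
\]
So $\mc H_l$ has density at most $e^\tau$ with respect to counting measure on the labels and Gaussian measure on the pieces. Let $\pi_l$ be the conditional probability of the observed label $\omega_l$ given $\mc H_{l-1}$, and let $\rho_l=(d\nu_l/d\gamma)(x_l)$. Factoring the density gives, $\Q$-almost surely,
\begin{equation}
\forall l\in[N]:\quad J_l\coloneqq\sum_{p\le l}(\log\pi_p+\log\rho_p)\le\tau. \label{eq:prefix}
\end{equation}
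The entropy of a distribution is at most the logarithm of the size of its support, so
\begin{equation}
\E_\Q[\log(1/\pi_l)\mid\mc H_{l-1}]\le\log(d\abs{\mc A}). \label{eq:label}
\end{equation}
The negative part of $\log\rho_l$ has mean at most $1/e$. Together with \eqref{eq:prefix} and \eqref{eq:label}, this shows that all the logarithms above are integrable.

Set $\theta_0=1$, $\theta_l=\min_{p\le l}\lambda_p$ for $l\in[N]$, and $\theta_{N+1}=0$. This sequence is nonincreasing, and $\theta_l$ is determined by $\omega_1,\dots,\omega_l$. Claim~\ref{clm:schedule} gives $\theta_l\le\lambda_l\le2\theta_l$. Summation by parts and \eqref{eq:prefix} yield
\[
\sum_l\theta_l(\log\pi_l+\log\rho_l)=\sum_l(\theta_l-\theta_{l+1})J_l\le\tau.
\]
Consequently $\sum_l\theta_l\log\rho_l\le\tau+\sum_l\theta_{l-1}\log(1/\pi_l)$. Take expectations, conditioning the $l$th term on the left on $(\mc H_{l-1},\omega_l)$ and the $l$th term on the right on $\mc H_{l-1}$. By \eqref{eq:label} and the bound $\sum_l\theta_{l-1}\le1+rs\le2rs$, we obtain
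\[
\E_\Q\sum_l\theta_l\KL(\nu_l\|\gamma)\le\Lambda.
\]
The claim follows because $\lambda_l\le2\theta_l$.
\end{proof}

We now convert this information bound into a coupling with fresh Gaussians.

\begin{claim}
\label{clm:coupling}
On an extension of the probability space there are $y_1,\dots,y_N\in\R^m$ with the following properties under $\Q$. Given $\mc G_l\coloneqq(\mc H_{l-1},\omega_l,y_1,\dots,y_{l-1})$, the vector $y_l$ is standard Gaussian. Moreover, the biases $b_l\coloneqq x_l-y_l$ satisfy
\[
\E_\Q\sum_l\lambda_l\norm{b_l}^2\le4\Lambda.
\]
\end{claim}
\begin{proof}
Choose a coupling of $\nu_l$ and $\gamma$ that is optimal for quadratic cost, measurably in $(\mc H_{l-1},\omega_l)$; see Theorem~\ref{thm:t2}. Given all the $\xi_{i,n}$, draw $y_1,\dots,y_N$ independently, with $y_l$ drawn from the conditional law of the second coordinate of this coupling given that the first equals $x_l$.

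The law of $(y_1,\dots,y_{l-1})$ given all the $\xi_{i,n}$ depends only on $\mc H_{l-1}$. Hence the law of $x_l$ given $\mc G_l$ is still $\nu_l$, and the law of $(x_l,y_l)$ given $\mc G_l$ is the chosen coupling. In particular, $y_l$ is conditionally standard Gaussian, and $\E_\Q[\norm{b_l}^2\mid\mc G_l]\le2\KL(\nu_l\|\gamma)$ by Theorem~\ref{thm:t2}. Multiply by $\lambda_l$, which $\mc G_l$ determines, and apply Claim~\ref{clm:budget}.
\end{proof}

Let $g\in\R^r$ be a standard Gaussian vector independent of everything so far. By \eqref{eq:split},
\[
Y_{j,k}\coloneqq\sqrt{1-v}\,U^\top a_{j,k}+\sqrt v\,g=\sum_{l=1}^NH_{k,i_l}x_{l,j}\,c_l+\sqrt v\,g .
\]
The left side of Proposition~\ref{prop:entropy} is the average of $\E_\Q\varphi(Y_{j,k})$ over $j,k$. Define
\[
\beta_l^{j,k}\coloneqq\sum_{p\le l}H_{k,i_p}b_{p,j}\,\Sigma_p^{-1}c_p,\qquad
R_{j,k}\coloneqq\sum_{l=1}^N\inp{c_l}{\beta^{j,k}_{l-1}}^2+v\norm{\beta_N^{j,k}}^2 .
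\]
The next claim absorbs the biases into later noise at cost $R_{j,k}$.

\begin{claim}
\label{clm:drift}
For all $j,k$ we have $\E_\Q\varphi(Y_{j,k})\le\log\gamma(e^\varphi)+\frac12\E_\Q R_{j,k}$.
\end{claim}
\begin{proof}
Fix $j,k$ and drop the superscripts. Put $\zeta_l=H_{k,i_l}y_{l,j}+\inp{c_l}{\beta_{l-1}}$ and $X_l=\sum_{p\le l}\zeta_pc_p$. Exchanging the order of summation and using \eqref{eq:sigma},
\[
\sum_lc_lc_l^\top\beta_{l-1}+v\beta_N
=\sum_pH_{k,i_p}b_{p,j}\Big(vI+\sum_{l>p}c_lc_l^\top\Big)\Sigma_p^{-1}c_p
=\sum_pH_{k,i_p}b_{p,j}\,c_p .
\]
Since $x_l=y_l+b_l$, it follows that
\begin{equation}
Y_{j,k}=X_N+\sqrt v\,\big(g+\sqrt v\,\beta_N\big). \label{eq:rewrite}
\end{equation}

Let $V_l=\log\int\exp\big(\varphi(X_l+\Sigma_l^{1/2}y)\big)\,d\gamma(y)$, so that $V_0=\log\gamma(e^\varphi)$. Condition on $\mc G_l$. This fixes $X_{l-1}$, $c_l$, $\Sigma_l$, $\beta_{l-1}$ and the sign $H_{k,i_l}$. Thus $V_l$ is a bounded function of $\zeta_l$, whose conditional law is $\mc N(\inp{c_l}{\beta_{l-1}},1)$. If $\zeta_l$ were instead standard normal, the mean of $e^{V_l}$ would be $e^{V_{l-1}}$, because $c_lc_l^\top+\Sigma_l=\Sigma_{l-1}$. Lemma~\ref{lem:shift} therefore gives
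\[
\E_\Q[V_l\mid\mc G_l]\le V_{l-1}+\tfrac12\inp{c_l}{\beta_{l-1}}^2 .
\]
The same lemma, applied to $g$ in \eqref{eq:rewrite}, gives $\E_\Q\varphi(Y_{j,k})\le\E_\Q[V_N+\frac12v\norm{\beta_N}^2]$. Taking expectations and adding these inequalities proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
The columns of $H$ are orthogonal, and each index occurs $s$ times in the schedule. So any scalars or vectors $f_1,\dots,f_N$ that do not depend on $k$ satisfy
\[
\frac1d\sum_{k=1}^d\norm[\Big]{\sum_pH_{k,i_p}f_p}^2=\sum_{i=1}^d\norm[\Big]{\sum_{p:\,i_p=i}f_p}^2\le s\sum_p\norm{f_p}^2 .
\]
Apply this to each term of $R_{j,k}$ and use \eqref{eq:sigma} once more:
\[
\frac1d\sum_kR_{j,k}\le s\sum_pb_{p,j}^2\,c_p^\top\Sigma_p^{-1}\Big(vI+\sum_{l>p}c_lc_l^\top\Big)\Sigma_p^{-1}c_p=s\sum_p\lambda_pb_{p,j}^2 .
\]
By Claim~\ref{clm:coupling}, the average of $\frac12\E_\Q R_{j,k}$ over $j,k$ is at most $2s\Lambda/m$. Claim~\ref{clm:drift} completes the proof.
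\end{proof}

We will use the proposition through the following Bernstein-type inequality for integer directions.

\begin{corollary}
\label{cor:bernstein}
Let $r,s\ge1$ and $M\ge2d$ be integers, and let $\tau\ge0$. For each positive semidefinite $G\in\R^{r\times r}$ fix a measurable $f_G:\R^r\to[-1,1]$. For $W\in\{-M,\dots,M\}^{d\times r}$ put $\psi_W(x)=f_{W^\top W}(W^\top x)$. With probability at least $1-e^{-\tau}$, every such $W$ satisfies
\[
\abs{(\mu-\gamma)(T_{2^{-s}}\psi_W)}\le C\big(\sd(\psi_W)\sqrt\kappa+\kappa\big),\qquad\text{where }\kappa=\frac{s(\tau+r^2s\log M)}m .
\]
\end{corollary}
\begin{proof}
The matrix $W^\top W$ takes at most $(2dM^2+1)^{r^2}\le M^{4r^2}$ values. Fix one of them, $G$, of rank $r'$. If $r'=0$ then $\psi_W$ is constant, so assume $r'\ge1$. Choose $B\in\R^{r\times r'}$ with $B^\top GB=I$.

If $W^\top W=G$, the columns of $U=WB$ form an orthonormal basis of the column space of $W$. The rows of $U$ lie in a set $\mc A$ of size at most $(2M+1)^r$ that does not depend on $W$. Moreover, $W^\top=W^\top UU^\top=GBU^\top$. With $f(y)=f_G(GBy)$ and $v=2^{-s}$ we therefore have
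\[
T_v\psi_W(x)=(T_vf)(U^\top x),\qquad\gamma(\psi_W)=\gamma(f),\qquad\sd(\psi_W)=\sd(f).
\]

Let $\tau'=\tau+\log(2M^{4r^2})$ and $\kappa'=\frac{2s}m(\tau'+2r's\log(d\abs{\mc A}))\le C\kappa$. Let $\mc E$ be the event that
\[
\max_{W:\,W^\top W=G}(\mu-\gamma)(T_v\psi_W)>2\sd(f)\sqrt{\kappa'}+2\kappa' .
\]
Suppose that $\P(\mc E)\ge e^{-\tau'}$. Apply Proposition~\ref{prop:entropy} to $U=WB$, where $W$ is the first maximizer in a fixed order, and to $\varphi=\alpha(f-\gamma(f))$ with $0<\alpha\le1/2$. Since $\abs\varphi\le1$ and $e^y\le1+y+y^2$ on $[-1,1]$, we have $\log\gamma(e^\varphi)\le\alpha^2\sd(f)^2$. The expectation of the maximum given $\mc E$ is thus at most $\alpha\sd(f)^2+\kappa'/\alpha$. The choice $\alpha=\min\{1/2,\sqrt{\kappa'}/\sd(f)\}$ contradicts the definition of $\mc E$. Hence $\P(\mc E)<e^{-\tau'}$. Repeat the argument for $-f$ and take a union bound over $G$.
\end{proof}

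\subsection{Proof of Theorem~\ref{thm:poly}}

We refine the noise level and the discretization of the polyhedron together. For $s\ge1$ define
\begin{equation}
v_s\coloneqq2^{-s},\qquad v_s'\coloneqq\frac{v_s}{1-v_s},\qquad M_s\coloneqq2^sd,\qquad
\mc T_s\coloneqq\{\pm\infty\}\cup\big(2^{-s}\mathbb Z\cap[-2^s,2^s]\big). \tag{NET}
\end{equation}
Then $v_s'\le2v_s$ and $\abs{\mc T_s}\le16^s$, and $T_{v_{s-1}}=T_{v_s}T_{v_s'}$ for $s\ge2$. Let $\mc P_{r,s}$ be the family of sets
\[
\{x:\inp{w_q/\norm{w_q}}{x}\le t_q\text{ for all }q\in[r]\},\qquad w_q\in\{-M_s,\dots,M_s\}^d\setminus\{0\},\quad t_q\in\mc T_s .
\]
These families increase with $s$.

\begin{claim}
\label{clm:net}
With probability at least $1-\delta/2$, for all $r,s\ge1$, all $A,B\in\mc P_{r,s}$ and both $\psi=\one_A$ and $\psi=\one_A-T_{v_s'}\one_B$,
\[
\abs{(\mu-\gamma)(T_{v_s}\psi)}\le C\big(\sd(\psi)\,rs^{3/2}\sqrt\Delta+r^2s^3\Delta\big).
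\]
\end{claim}
\begin{proof}
Fix $r$, $s$, the $2r$ thresholds, and one of the two forms of $\psi$. Let $W$ have as its columns the $2r$ integer vectors that define $A$ and $B$. The Gram matrix $W^\top W$ determines the norms of the columns and the law of $W^\top g$. Hence $\psi$ has the form required by Corollary~\ref{cor:bernstein}. Apply that corollary with $M=M_s$ and $\tau=\log(1/\delta)+10rs$, for which $\kappa\le Cr^2s^3\Delta$. The total failure probability is at most $2\delta\sum_{r,s\ge1}16^{2rs}e^{-10rs}\le\delta/2$.
\end{proof}

Assume that the conclusions of Claim~\ref{clm:net} and Lemma~\ref{lem:second} both hold, which has probability at least $1-\delta$. The rest of the proof is deterministic. Fix $P$ as in the theorem. We may assume $r^2\Delta\le1$, since the bound is otherwise trivial.

Round $M_sz_q$ to a nearest integer vector $w$. Then $\norm{w/M_s-z_q}\le2^{-s-1}$, so $w\ne0$, and $z_q^s\coloneqq w/\norm w$ satisfies $\norm{z_q^s-z_q}\le2^{-s}$. Round $t_q$ away from zero to a point $t_q^s\in\mc T_s$. Let $P_s\in\mc P_{r,s}$ be the polyhedron with normals $z_q^s$ and thresholds $t_q^s$.

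\begin{claim}
\label{clm:approx}
For all $s\ge1$ and $v\in[0,1]$, we have $\gamma(P\triangle P_s)\le2^{-s}\Gamma$ and $\norm{\one_P-T_v\one_P}_\gamma^2\le\sqrt v\,\Gamma$.
\end{claim}
\begin{proof}
The angle between $z_q$ and $z_q^s$ is at most $\frac\pi22^{-s}$. By Lemma~\ref{lem:angle}, changing the normal alters the $q$th halfspace on a set of measure at most $\frac122^{-s}e^{-t_q^2/2}$. Changing the threshold then alters it on a set of measure at most $(2\pi)^{-1/2}2^{-s}e^{-t_q^2/2}$. For $\abs{t_q}\le2^s$ this holds because the normal density decreases away from zero. For $\abs{t_q}>2^s$ it follows from $1-\Phi(t)\le(2\pi)^{-1/2}e^{-t^2/2}/t$ for $t>0$. Summing over $q$ gives the first bound.

For the second, let $x\sim\gamma$ and $x'=\sqrt{1-v}\,x+\sqrt v\,g$. By Jensen's inequality, $\norm{\one_P-T_v\one_P}_\gamma^2\le\P(\one_P(x)\ne\one_P(x'))$. The variables $\inp{z_q}x$ and $\inp{z_q}{x'}$ are the projections of $(x,g)$ on two unit vectors at angle $\arcsin\sqrt v\le\frac\pi2\sqrt v$. Apply Lemma~\ref{lem:angle} and sum over $q$.
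\end{proof}

We stop refining at level $S\coloneqq\lceil4\log_2(r/\Delta)\rceil+2\le C\log(e/\Delta)$. At this level, monotonicity lets us remove the noise.

\begin{claim}
\label{clm:bracket}
There are $P^-,P^+\in\mc P_{r,S}$ with $\gamma(P\triangle P^\pm)\le C\Delta$ and
\[
\mu(T_{v_S}\one_{P^-})-10\Delta\le\mu(P)\le\mu(T_{v_S}\one_{P^+})+10\Delta .
\]
\end{claim}
\begin{proof}
Write $v=v_S$ and $\eta=v^{1/4}\le\Delta/r$. Both polyhedra have normals $z_q^S$. The threshold $t_q^+$ is obtained by rounding $\sqrt{1-v}\,t_q+2\eta$ up to $\mc T_S$, and $t_q^-$ by rounding $\sqrt{1-v}\,t_q-2\eta$ down to $\mc T_S$.

The values of $\Phi$ at consecutive points of $\mc T_S$ differ by at most $v$. Also $\abs{\Phi(\sqrt{1-v}\,t)-\Phi(t)}\le Cv$ for all $t$. Hence $\abs{\Phi(t_q^\pm)-\Phi(t_q)}\le C\eta$. Together with Lemma~\ref{lem:angle}, this gives $\gamma(P\triangle P^\pm)\le Cr\eta\le C\Delta$.

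Now draw $x\sim\mu$ and put $x'=\sqrt{1-v}\,x+\sqrt v\,g$. By Markov's inequality and Lemma~\ref{lem:second}, the inequalities
\[
\abs{\inp{z_q-z_q^S}x}<\eta\quad\text{and}\quad\sqrt v\,\abs{\inp{z_q^S}g}<\eta\qquad\text{for all }q\in[r]
\]
hold except with probability $r(9v^2+v)/\eta^2\le10\Delta$. When they hold, $\abs{\inp{z_q^S}{x'}-\sqrt{1-v}\inp{z_q}x}<2\eta$ for every $q$. In that case $x\in P$ implies $x'\in P^+$. Likewise, $x'\in P^-$ implies $\inp{z_q}x<t_q$ for every $q$, and so $x\in P$. Both implications are valid whether or not the inequalities defining $P$ are strict. Taking probabilities proves the claim.
\end{proof}

It remains to sum over the levels. Put $\bar\sigma^2=\sigma^2+\Delta$, and let $s_0$ be the least positive integer with $2^{-s_0/2}\Gamma\le\bar\sigma^2$. Then $s_0\le C\log(e+\Gamma/\bar\sigma^2)$, and $s_0<S$ because $\Gamma/\bar\sigma^2\le r/\Delta$. Let $A_s=P_s$ for $s_0\le s<S$, and let $A_S$ be either of $P^\pm$. Define
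\[
\psi_{s_0}=\one_{A_{s_0}},\qquad\psi_s=\one_{A_s}-T_{v_s'}\one_{A_{s-1}}\quad(s_0<s\le S).
\]
The identity $T_{v_{s-1}}=T_{v_s}T_{v_s'}$ gives the telescoping sum
\[
T_{v_S}\one_{A_S}=\sum_{s=s_0}^ST_{v_s}\psi_s .
\]
By Claim~\ref{clm:approx}, $\sd(\psi_{s_0})\le\sigma+\gamma(P\triangle P_{s_0})^{1/2}\le2\bar\sigma$. For $s>s_0$, since $T_{v_s'}$ is a contraction, Claims~\ref{clm:approx} and~\ref{clm:bracket} give
\begin{align*}
\sd(\psi_s)&\le\norm{\one_{A_s}-\one_P}_\gamma+\norm{\one_P-T_{v_s'}\one_P}_\gamma+\norm{\one_P-\one_{A_{s-1}}}_\gamma\\
&\le C2^{-s/4}\sqrt\Gamma+C\sqrt\Delta\,\one\{s=S\}
\le C2^{-(s-s_0)/4}\bar\sigma+C\sqrt\Delta\,\one\{s=S\}.
\end{align*}
We apply Claim~\ref{clm:net} at each level and use $\bar\sigma\le\sigma+\sqrt\Delta$:
\begin{align*}
\abs{\mu(T_{v_S}\one_{A_S})-\gamma(A_S)}
&\le Cr\bar\sigma\sqrt\Delta\sum_{s\ge s_0}s^{3/2}2^{-(s-s_0)/4}+CrS^{3/2}\Delta+Cr^2S^4\Delta\\
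&\le Cr\sigma s_0^{3/2}\sqrt\Delta+Cr^2S^4\Delta .
\end{align*}
This holds for both $A_S=P^+$ and $A_S=P^-$. Claim~\ref{clm:bracket} and the bounds on $s_0$ and $S$ now prove Theorem~\ref{thm:poly}. \qed

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:rough}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypothesis says that $\Delta\le\eps^2/C$, so it suffices to bound the error by a constant times $\sqrt\Delta$. We work on the event used in the preceding proof, on which \eqref{eq:dkw} and Lemma~\ref{lem:second} hold. The case $z=0$ is trivial, and $\mc F$ is closed under $f\mapsto f(\alpha\,\cdot)$ for $0<\alpha\le1$. We may therefore assume $\norm z=1$. Let $X$ be a uniformly random entry of $\wt h(z)$, with the diagonals held fixed.

Since $\sigma(t)\le e^{-t^2/4}$, inequality \eqref{eq:dkw} and its version with a strict inequality give
\[
\abs{\P(X\in I)-\P(g\in I)}\le C\sqrt\Delta
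\]
for every open or closed half-line $I$. A function of total variation at most $1$ is a difference of two nondecreasing functions whose oscillations sum to at most $1$. Their nontrivial superlevel sets are half-lines. Integrating over the levels gives $\abs{\E f(X)-\E f(g)}\le C\sqrt\Delta$.

If instead $\abs{f'(t)}\le1+\abs t$, integration by parts gives
\begin{equation}
\abs{\E f(X)-\E f(g)}\le\int_\R(1+\abs t)\abs{F_z(t)-\Phi(t)}\,dt . \label{eq:parts}
\end{equation}
Let $R=2\sqrt{\log(e/\Delta)}$. By \eqref{eq:dkw}, the part of the integral over $[-R,R]$ is at most
\[
C\sqrt\Delta+CR^2\Delta\log^4(e/\Delta)\le C\sqrt\Delta .
\]
The function $\min(t^2,R^2)$ is constant outside $[-R,R]$, so this also shows that $\E\min(X^2,R^2)\ge\E\min(g^2,R^2)-C\sqrt\Delta$. Next, $\E(g^2-R^2)_+\le2e^{-R^2/2}\le\Delta$, while $\E X^2\le1+8\sqrt\Delta$ by Lemma~\ref{lem:second}. Therefore
\[
\E(X^2-R^2)_+=\E X^2-\E\min(X^2,R^2)\le C\sqrt\Delta .
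\]
The remaining part of the integral in \eqref{eq:parts} is at most
\[
\int_R^\infty2t\big(\P(\abs X\ge t)+\P(\abs g\ge t)\big)\,dt=\E(X^2-R^2)_++\E(g^2-R^2)_+\le C\sqrt\Delta . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
Put $\eta=\eps/(20L)$, $M=\lceil d/\eta\rceil$, $s=\lceil2\log_2(1/\eta)\rceil$ and $v=2^{-s}\le\eta^2$. Apply Corollary~\ref{cor:bernstein} with $r=1$, $\tau=\log(2/\delta)$ and $\psi_w(x)=f(\inp wx/M)$. By the hypothesis on $m$, with probability at least $1-\delta/2$ we have $\abs{(\mu-\gamma)(T_v\psi_w)}\le\eps/2$ for all $w\in\{-M,\dots,M\}^d$. Assume also the conclusion of Lemma~\ref{lem:second}.

Given $\norm z\le1$, round the coordinates of $Mz$ toward zero to get $w$, and let $z'=w/M$. Then $\norm{z'}\le1$ and $\norm{z-z'}\le\eta$. For every $x$,
\[
\abs{T_v\psi_w(x)-f(\inp zx)}\le L\big(\abs{\inp{z-z'}x}+v\abs{\inp{z'}x}+\sqrt v\big).
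\]
The right side has mean at most $7L\eta$ under $\mu$ and at most $3L\eta$ under $\gamma$. The total error is at most $\eps/2+10L\eta=\eps$.
\end{proof}

\section{Kernel Approximation Proof}
\label{sec:kernel}

We deduce Theorem~\ref{thm:kernel} from the case $r=2$ of Theorem~\ref{thm:poly}. A row assigns different signs to $x$ and $y$ exactly when it lies in one of the disjoint wedges
\[
P=\{a:\inp ax\ge0,\ \inp ay<0\},\qquad P'=\{a:\inp ax<0,\ \inp ay\ge0\}.
\]
Each has Gaussian measure $\vartheta/(2\pi)$. Hence
\[
\inp{h(x)}{h(y)}-K_{\mathrm{ang}}(x,y)=-2(\mu-\gamma)(P)-2(\mu-\gamma)(P').
\]
For both wedges, $\Gamma=2$ and $\vartheta/(4\pi)\le\sigma^2\le\vartheta/(2\pi)$. Theorem~\ref{thm:poly} gives the stated inequality, whose right side is always at most $C\sqrt\Delta$. When $\vartheta=0$ the error is zero.

Finally, suppose that $h(x)=h(y)$ and $\vartheta\ge\Delta$. The error then equals $2\vartheta/\pi$, so
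\[
\vartheta\le C\sqrt{\vartheta\Delta}\log^{3/2}(e/\Delta)+C\Delta\log^4(e/\Delta).
\]
This implies $\vartheta\le C\Delta\log^4(e/\Delta)$. \qed

\section{Distance Estimation}
\label{sec:dist}

\subsection{Algorithm}

The data structure for Theorem~\ref{thm:dist} has three operations. Let $t_*=\Phi^{-1}(3/4)$, the median of $\abs g$.
\begin{enumerate}
\item \emph{Initialize.} Draw $\wt h$ with $m=\lceil C\eps^{-2}\log(d/\delta)\rceil$.
\item \emph{Insert $x_i$.} Store $\wt h(x_i)$.
\item \emph{Query $y$.} Compute $\wt h(y)$, and sample $\lceil C\eps^{-2}\log(n/\delta)\rceil$ positions independently and uniformly from $[md]$. For each $i$, take the median of the absolute values of $\wt h(y)-\wt h(x_i)$ at these positions, and report it divided by $t_*$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:dist}}

For an absolute constant $c>0$, each of the events $\abs g<(1-\eps)t_*$ and $\abs g>(1+\eps)t_*$ has probability at most $1/2-c\eps$. Their indicators have total variation $2$. Apply Theorem~\ref{thm:main} with accuracy $c\eps/4$. With probability at least $1-\delta$, for every unit $z$, each event holds for at most a $1/2-c\eps/2$ fraction of the entries of $\wt h(z)$.

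Assume this, and fix any query $y$. If $y=x_i$, the answer for $i$ is exact. Otherwise take $z=(y-x_i)/\norm{y-x_i}$. The sampled positions are independent of $y$ and of the stored data. By Hoeffding's inequality, with probability at least $1-\delta/n$ each event holds at fewer than half of these positions. The answer for $i$ is then correct, and a union bound covers all $i$. The running times follow from the fast Hadamard transform and linear-time selection. \qed

\appendix

\section{Optimality of Theorem~\ref{thm:main}}
\label{sec:lb}

As in \cite[Appendix A]{CN22}, we test the transform on the standard basis vectors $e_i$. We use the reverse Chernoff bound of Klein and Young \cite{KY15}: if $B$ is the average of $m$ independent Bernoulli($p$) variables, $p,\alpha\in(0,1/2]$ and $\alpha^2pm\ge3$, then $\P(B\ge(1+\alpha)p)\ge\exp(-9\alpha^2pm)$.

\begin{theorem}
\label{thm:lb}
Let $d\ge2$ and $\delta\in(0,1/2)$ satisfy $\log(d/\delta)\ge54$.
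\begin{enumerate}
\item If $\Delta/9\le\Phi(t)\le1/4$, then with probability greater than $\delta$ some $i$ satisfies $F_{e_i}(t)-\Phi(t)\ge\frac16\sqrt{\Phi(t)\Delta}$.
\item Let $\Phi(t)=1/4$ and $0<\eps<1/4$. If $m<\frac1{144}\eps^{-2}\log(d/\delta)$, then with probability greater than $\delta$ some $i$ satisfies $F_{e_i}(t)-\Phi(t)>\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $i\ge2$, the $i$th column of $H$ has equally many entries of each sign. Since $t<0$,
\[
2F_{e_i}(t)=B_i\coloneqq\frac1m\abs*{\{j:\abs{D^j_{i,i}}\ge\abs t\}}.
\]
The variables $B_2,\dots,B_d$ are independent, and each is an average of $m$ independent Bernoulli variables with mean $p=2\Phi(t)$. If $d-1$ independent events each have probability at least $\sqrt{\delta/d}$, then one of them occurs with probability at least
\[
1-\exp\big(-(d-1)\sqrt{\delta/d}\big)\ge1-e^{-2\delta}>\delta .
\]

For the first part, take $\alpha=\sqrt{\Delta/(18p)}\le1/2$. Then $\alpha^2pm=\log(d/\delta)/18\ge3$, so the event $B_i\ge(1+\alpha)p$ has probability at least $\sqrt{\delta/d}$. On this event the deviation is at least $\alpha\Phi(t)=\frac16\sqrt{\Phi(t)\Delta}$.

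For the second part, if $\Delta\le9/4$, the first part gives a deviation of at least $\sqrt\Delta/12>\eps$. If $\Delta>9/4$, the event $B_i=1$ has probability $2^{-m}\ge\sqrt{\delta/d}$, and on it the deviation is $1/4$.
\end{proof}

\section{Standard Results and Supporting Lemmas}
\label{sec:misc}

We first recall Talagrand's transportation inequality.

\begin{theorem}[\cite{Tal96}]
\label{thm:t2}
Let $\nu$ be a probability measure on $\R^n$ with $\KL(\nu\|\gamma)<\infty$. The minimum of $\E\norm{x-y}^2$ over couplings with $x\sim\nu$ and $y\sim\gamma$ is at most $2\KL(\nu\|\gamma)$.
\end{theorem}

When $\nu$ depends measurably on a parameter, a minimizing coupling can be chosen measurably in that parameter \cite[Corollary 5.22]{Vil09}. The remaining lemmas are elementary.

\begin{lemma}
\label{lem:shift}
For bounded measurable $\psi:\R^n\to\R$ and $y\in\R^n$, we have $\E\psi(g+y)\le\log\E e^{\psi(g)}+\norm y^2/2$.
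\end{lemma}
\begin{proof}
A change of variables gives $\E e^{\psi(g)}=\E\exp\big(\psi(g+y)-\inp gy-\norm y^2/2\big)$. Apply Jensen's inequality.
\end{proof}

\begin{lemma}
\label{lem:angle}
If $z,z'$ are unit vectors at angle $\vartheta$ and $t\in\R$, then
\[
\gamma\big(\{x:\inp zx\le t\}\,\triangle\,\{x:\inp{z'}x\le t\}\big)\le\frac\vartheta\pi\,e^{-t^2/2}.
\]
\end{lemma}
\begin{proof}
It suffices to work in a plane containing $z$ and $z'$. On a centered circle of radius less than $\abs t$, the two sets agree. On a larger circle they are arcs that differ by a rotation through $\vartheta$, so their symmetric difference occupies at most a $\vartheta/\pi$ fraction of it. A planar Gaussian vector has norm at least $\abs t$ with probability $e^{-t^2/2}$.
\end{proof}

The last lemma is a one-sided form of the spectral bound in \cite[Appendix B]{CN22}.

\begin{lemma}
\label{lem:second}
Let $\delta\in(0,1/2)$ and $\Delta\le1$. With probability at least $1-\delta/2$,
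\[
\forall z\in\R^d:\quad\int\inp zx^2\,d\mu(x)\le(1+2\sqrt\Delta)^2\norm z^2\le9\norm z^2 .
\]
\end{lemma}
\begin{proof}
Since $H^\top H=dI$, the integral equals $\sum_iz_i^2\cdot\frac1m\sum_j(D^j_{i,i})^2$. A standard Gaussian vector in $\R^m$ has norm greater than $\sqrt m+y$ with probability at most $e^{-y^2/2}$ for $y\ge0$ \cite[Theorem 5.6]{BLM13}. Take $y=2\sqrt{m\Delta}$. The failure probability for each $i$ is at most $(\delta/d)^2\le\delta/(2d)$, and a union bound finishes the proof.
\end{proof}

\end{document}
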